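\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\K{\mathbb{K}}
\def\1{{\bf 1}}
\def\bK{{\bf K}}
\def\cX{\mathcal{X}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cT{\mathcal{T}}
\def\eps{\varepsilon}
\def\wg{{\wedge}}

\title{\bf Nondegenerate determinantal exclusion processes\\ are one-dimensional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
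Noncolliding continuous-time random walks on $\Z$ have determinantal spatio-temporal correlations. We prove converse statements for c\`adl\`ag processes without fixed jump times, assuming neither the Markov property nor any regularity of the kernel. A determinantal process of $N$ particles on $n$ sites, $2\le N\le n-2$, with positive two-time probabilities is a harmonic transform of noncolliding nearest-neighbor walks on a path or a cycle. A determinantal exclusion process on a locally finite graph, in which every local two-particle history is possible, can exist only if all degrees are at most two. In particular there is none on $\Z^d$, $d\ge2$. If every local history is possible, and the process is stationary, reversible, translation invariant and spatially mixing, then it is the extended discrete sine process, up to the unit of time. The conservation law is essential: on any countable set, every determinantal point process with a real symmetric kernel close enough to $\rho I$, $0<\rho<1$, has a stationary, reversible and mixing determinantal dynamics.
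\end{abstract}

\section{Introduction}

Determinantal point processes (DPPs) exist on every countable set $S$. Any Hermitian operator $K$ on $\ell^2(S)$ with $0\le K\le I$ is the correlation kernel of one \cite{ST03,Sos00}, and the geometry of $S$ plays no role. Much less is available when we ask for a \emph{determinantal process}, that is, a time evolution whose spatio-temporal correlation functions are all given by determinants. The standard interacting examples come from noncolliding paths in one dimension, through the theorems of Karlin--McGregor \cite{KM59a} and Eynard--Mehta \cite{EM98}. Dynamics leaving a DPP invariant have been constructed on general discrete spaces \cite{CY10}, but the construction gives no determinantal formula for correlations at different times.

Esaki \cite{Esa14} obtained a determinantal process on $\Z$ from continuous-time simple random walks, using the harmonic transform of \cite{KOR} and the determinantal martingales of Katori \cite{Kat14}. He showed that the infinite system started from an equidistant configuration of density $\rho$ relaxes to the process with kernel
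\begin{equation}\label{sine}
\bK_\rho(t-s,y-x)=\int_{-\pi}^{\pi}\frac{dp}{2\pi}\,e^{ip(y-x)-(t-s)\cos p}\,\bigl\{\1(|p|<\pi\rho)-\1(s>t)\bigr\},
\end{equation}
which we call the extended discrete sine process. The model also appears in \cite{Spo99}. Recent work on it and on its relatives includes \cite{AL26,AN26,ZDS26}. In all these papers the order of the line is built into the model. One would like to know whether other jump rules, other interactions or other lattices give further determinantal processes. We prove the following, for c\`adl\`ag processes without fixed jump times.

\medskip\noindent
(A) Let $N$ particles move on a set of $n$ sites, $2\le N\le n-2$, and let all two-time probabilities be positive. We allow memory, time dependence, and simultaneous jumps of several particles. The process is determinantal if and only if the sites can be numbered so that only single jumps $x\to x\pm1$ (mod $n$) occur, and a path $X_0,\dots,X_m$ with jumps $x_k\to y_k$ at times $t_1<\dots<t_m$ has probability
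\begin{equation}\label{law}
\phi(X_0)\,\prod_{k=1}^m b_{x_ky_k}(dt_k)\;\psi(X_m).
\end{equation}
Here the $b_{xy}$ are nonatomic measures and $\phi,\psi$ are positive Slater determinants (Theorem \ref{thmA}). Thus the Markov property, the one-dimensional geometry and the noncolliding structure all follow from the determinantal property.

\medskip\noindent
(B) Consider an exclusion process on a locally finite graph, with finitely or infinitely many particles, in which every local two-particle history has positive probability. If it is determinantal, every vertex has degree at most two (Theorem \ref{thmB}). This excludes $\Z^d$ for $d\ge2$, and also $\Z$ with additional jumps of bounded length.

\medskip\noindent
(C) Consider a finite-range exclusion process on a connected translation invariant graph on $\Z^d$, in which every local history has positive probability. Let it be stationary, reversible, translation invariant and spatially mixing. It is determinantal if and only if $d=1$ and, after a change of the unit of time, it has the kernel (\ref{sine}) (Theorem \ref{thmC}). So the equilibrium processes of \cite{Esa14}, with $0<\rho<1$, are the only ones of their kind.

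\medskip\noindent
(D) Without the conservation law the dimension is no obstacle. For $0<\rho<1$, every DPP on a countable set whose real symmetric kernel is close enough to $\rho I$ in operator norm is the one-time law of a stationary, reversible and mixing determinantal process (Theorem \ref{thmD}). We do not claim that this process is Markov.

\medskip
The closest earlier converse results known to us start from an ordered set and a one-particle evolution. Loewner \cite{Loe55}, Karlin and McGregor \cite{KM59b} and Schwarz \cite{Sch70} showed that positivity of minors of the evolution forces its generator to be tridiagonal, or cyclically tridiagonal. In our problem neither an order nor a one-particle evolution is given, and both have to be extracted from the law of the process. The sign argument at the end of this extraction is a complex version of a known fact on inseparability graphs of oriented matroids \cite{CD90,Rou89}. The set of all determinantal laws on a finite set was studied in \cite{BR05,LS09}, and factorization of multiaffine polynomials was applied to it in \cite{AV24}. Borodin and Shlosman \cite{BS10} derived a Gibbs property from linear relations satisfied by certain explicit extensions of the sine kernel. For (C) we derive such a property without knowing the kernel.

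Section 2 contains the linear algebra. Finite systems are classified in Section 3. Infinite systems are treated in Section 4, and Section 5 gives the construction (D).

\section{Determinantal laws on a finite set}

\subsection{Definitions}

We write $K[X,Y]$ for a submatrix, $\1_X$ for the diagonal projection on $X$, and $Z+x$ for $Z\cup\{x\}$. A random subset $\cX$ of a finite set $\Omega$ is \emph{determinantal} with kernel $K\in\C^{\Omega\times\Omega}$ if $\P(X\subset\cX)=\det K[X,X]$ for all $X$. Equivalently,
\begin{equation}\label{atom}
\P(\cX=X)=(-1)^{|\Omega\setminus X|}\det(K-\1_{\Omega\setminus X}).
\end{equation}
The occupation variables at $e\ne e'$ then have covariance $-K(e,e')K(e',e)$.

Let $S$ be countable. We consider random subsets $\Xi(t)\subset S$, where $t$ runs through an interval, and put $\eta_t(x)=\1(x\in\Xi(t))$.

\begin{defi}
The process $\Xi$ is \emph{regular} if each $t\mapsto\eta_t(x)$ is c\`adl\`ag and is a.s.\ continuous at any given time. It is \emph{determinantal} if the restriction of $\{(t,x):\eta_t(x)=1\}$ to every finite set of space-time points is determinantal.
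\end{defi}

The kernel may depend on the finite set, so the requirement is formally weaker than that in \cite{Esa14,Kat14}.

\begin{lemma}\label{stable}
The class of determinantal laws on finite sets is preserved by restriction to a subset, by exchanging particles and holes on a subset, by conditioning on an event of positive probability which prescribes the values at some points, and by limits.
\end{lemma}
\begin{proof}
For restriction take a submatrix. For the exchange, replace the corresponding rows of $K$ by those of $I-K$. Conditioning on an occupied point gives a Schur complement, and an empty point is reduced to this case by the exchange. Finally, the set of vectors of principal minors of complex matrices of a given size is closed \cite[Theorem 1]{LS09}.
\end{proof}

\subsection{Subsets with a fixed number of particles}

\begin{lemma}\label{split}
Let $\cX\subset B\sqcup B'$ be determinantal with kernel $K$. Suppose that the possible values of $\cX\cap B$ are exactly the $N$-subsets of $B$, where $1\le N<|B|$. Then $K[B,B]$ has rank $N$, and there is a partition $B'=B'_{\rm r}\sqcup B'_{\rm c}$ with the following properties.
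\begin{itemize}
\item[\rm(a)] $\cX\cap B'_{\rm r}$ and $\cX\cap B'_{\rm c}$ are conditionally independent given $\cX\cap B$.
\item[\rm(b)] Let $e\in B'$ be correlated with some point of $B$. If $e\in B'_{\rm r}$, then $K[e,B]$ lies in the row space of $K[B,B]$. If $e\in B'_{\rm c}$, then $K[B,e]$ lies in its column space.
\end{itemize}
\end{lemma}
\begin{proof}
Fix an $N$-subset $X_0$ and call $X_0$ and $B\setminus X_0$ the two sides of $B$. The matrix $R=K[B,B]-\1_{B\setminus X_0}$ is invertible. Put $L=R^{-1}-\1_{X_0}+\1_{B\setminus X_0}$. By (\ref{atom}),
\[
\det L[A,A]=\pm\,\P(\cX\cap B=X_0\triangle A)/\P(\cX\cap B=X_0),
\]
which is nonzero exactly when $A$ has equally many points on both sides. Hence $L$ has zero diagonal. If $x,x'$ are on one side and $y$ is on the other, then
\[
L_{xy}L_{yx}\neq0,\qquad L_{xx'}L_{x'x}=0,\qquad L_{xx'}L_{x'y}L_{yx}+L_{x'x}L_{xy}L_{yx'}=0 .
\]
So $L_{xx'}=0$. In block form, $R^{-1}=\left(\begin{smallmatrix}I&*\\ *&-I\end{smallmatrix}\right)$ and $K[B,B]R^{-1}=\left(\begin{smallmatrix}I&0\\ *&0\end{smallmatrix}\right)$. The rank is therefore $N$.

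Let $w={\rm diag}(w_e)_{e\in B'}$. For $X,Y\subset B$ of equal size put
\[
D_{XY}(w)=\det\begin{pmatrix}K[X,Y]&K[X,B']w\\K[B',Y]&I+K[B',B']w\end{pmatrix}.
\]
This polynomial has degree at most one in each variable, and
\begin{equation}\label{tilt}
D_{XX}(w)=\E\Bigl[\1(X\subset\cX)\prod_{e\in\cX\cap B'}(1+w_e)\Bigr].
\end{equation}
If all $w_e>-1$, then $D_{\emptyset\emptyset}>0$ and $D_{XY}=D_{\emptyset\emptyset}\det K^w[X,Y]$, where
\[
K^w=K[B,B]-K[B,B']\,w\,(I+K[B',B']w)^{-1}K[B',B].
\]
By (\ref{tilt}), $K^w$ is a kernel for a law on $B$ with the same support as before. It thus has rank $N$, and the matrix $(D_{XY})_{|X|=|Y|=N}$ has rank one. Its $2\times2$ minors consequently vanish as polynomials. By Gauss's lemma, $D_{XY}=\alpha_X\beta_Y$ with polynomials $\alpha_X,\beta_Y$.

No variable occurs both in some $\alpha_X$ and in some $\beta_Y$, since $D_{XY}$ would have degree at least two in it. Let $B'_{\rm r}$ index the variables occurring in some $\alpha_X$, and let $B'_{\rm c}$ be the rest. The factorization of (\ref{tilt}) gives (a).

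The $\beta_Y(w)$ are Pl\"ucker coordinates of the row space of $K^w$. Let $e\in B'_{\rm r}$, take $w_e>0$, and set the other variables to zero. Then $K^w$ and $K[B,B]$ have the same row space, and their difference is a nonzero multiple of $K[B,e]K[e,B]$. Since $e$ is correlated with a point of $B$, we have $K[B,e]\ne0$. This proves the first half of (b), and the second is symmetric.
\end{proof}

\subsection{Compound matrices}

Let $S$ be an ordered set of $n$ points and $2\le N\le n-2$. For an $n\times n$ matrix $G$, let $\wg G$ be the matrix $\wg G(X,Y)=\det G[X,Y]$, indexed by $N$-subsets. A \emph{Slater determinant} is a function $\psi(X)=\det U[X,\cdot\,]$, with $U$ a complex $n\times N$ matrix. These functions form a closed set, defined by the Pl\"ucker relations. We extend them antisymmetrically to tuples. The tuple $(Z,x)$ is the set $Z$ in increasing order followed by $x$.

If $A$ is small and has zero diagonal, then up to errors $O(\|A\|^2)$,
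\begin{equation}\label{expand}
\wg(I+A)\ \text{ equals $1$ on the diagonal, $A(x,y)$ at $((Z,x),(Z,y))$, and $0$ elsewhere.}
\end{equation}

\begin{lemma}\label{compound}
{\rm(a)} Bounds on $\|(\wg G)^{\pm1}\|$ imply bounds on $\|G^{\pm1}\|$. In particular, an invertible limit of matrices of the form $\wg G$ is of this form.

{\rm(b)} For each $C$ there are $\eps_0,C'>0$ such that the following holds. If $\|\wg G-\Delta\|\le\eps\le\eps_0$, with $\Delta$ diagonal and $\|\Delta^{\pm1}\|\le C$, then $G=(I+A)D$, where $D$ is diagonal and invertible, $A$ has zero diagonal, and $\|A\|\le C'\eps$.
\end{lemma}
\begin{proof}
(a) Let $s_1\ge\dots\ge s_n$ be the singular values of $G$. The hypothesis is $s_1\cdots s_N\le C$ and $s_{n-N+1}\cdots s_n\ge1/C$. It gives $s_1/s_n\le C^2$, $s_n^N\le C$ and $s_1^N\ge1/C$.

(b) If $\wg G$ is diagonal and invertible, then $G$ preserves all coordinate $N$-planes, hence all coordinate axes. By (a) and compactness, $D^{\pm1}$ is bounded and $\|A\|\to0$ uniformly as $\eps\to0$. Then (\ref{expand}) gives $\|A\|=O(\eps)+O(\|A\|^2)$.
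\end{proof}

\begin{lemma}\label{gauge}
Let $\phi,\psi$ be Slater determinants with $0<c\le|\phi\psi|\le1$. There is $\lambda:S\to(0,\infty)$ such that $1/C\le|\psi(X)|\prod_{x\in X}\lambda(x)\le C$ for all $X$, where $C$ depends only on $c$ and $n$.
\end{lemma}
\begin{proof}
Take an $(N-2)$-set $W$ and four further points $x_1,\dots,x_4$, and write $[ij]=\psi(W,x_i,x_j)$. The numbers $[12][34]$, $-[13][24]$, $[14][23]$ sum to zero. Call them $p_1,p_2,p_3$ in decreasing order of modulus, and let $p_i'$ be the corresponding numbers for $\phi$. Then $c^2\le|p_ip_i'|\le1$ and $|p_2|\ge|p_1|/2$. Hence $|p_3'|\le|p_1'|+|p_2'|\le3/|p_1|$, and $|p_3|\ge c^2|p_1|/3$. So for $f=\log|\psi|$ all the expressions
\[
f(W+x_1+x_2)+f(W+x_3+x_4)-f(W+x_1+x_3)-f(W+x_2+x_4)
\]
are bounded. If these expressions vanish for a function $f$, then $f(Z+x)-f(Z+y)$ does not depend on $Z$, and $f(X)$ is a sum over the points of $X$. By finite-dimensional linear algebra, $\log|\psi|$ is within bounded distance of such a sum.
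\end{proof}

We shall also use two classical facts. The Eynard--Mehta theorem \cite{EM98}, \cite[Theorem 1.4]{BR05} says that a probability law of the form $\phi(X_1)\prod_{j<m}\wg G_j(X_j,X_{j+1})\,\psi(X_m)$, with Slater determinants $\phi,\psi$, is determinantal.

The Karlin--McGregor formula \cite{KM59a} is needed in the following form. Let $b_{xy}$ be finite nonatomic measures, indexed by $x,y\in\{1,\dots,n\}$, which vanish unless $y\equiv x\pm1$ (mod $n$). Multiply $b_{1n}$ and $b_{n1}$ by $(-1)^{N-1}$, and let $g_{st}$ be the time-ordered exponential of the resulting matrix over $[s,t]$. Then the total weight $\prod_kb_{x_ky_k}(dt_k)$ of the paths of $N$-subsets from $X$ at time $s$ to $Y$ at time $t$ is $\wg g_{st}(X,Y)$. Indeed, both quantities solve the same linear integral equation. This holds for every $N$, and also in the presence of a one-particle potential.

\section{Finite particle systems}

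For use in Section 4 we allow some sites to be frozen. Let $S=F\sqcup S'$ with $|S|=n$, $|S'|\ge3$ and $2\le N\le n-2$. In Sections 3.1 and 3.2, $\Xi(t)$, $0\le t\le T$, is a regular process of $N$-subsets of $S$ such that $\Xi(t)\cap F$ is constant in time, and
\begin{equation}\label{pos}
\pi_{st}(X,Y):=\P(\Xi(s)=X,\ \Xi(t)=Y)>0\quad\text{if $s\neq t$ and $X\cap F=Y\cap F$}.
\end{equation}
We assume that, for each finite set $\cT$ of times, the induced random subset of $F\sqcup(\cT\times S')$ is determinantal. The one-time law $\pi_t$ is positive and continuous in $t$. Put $P_{st}(X,Y)=\pi_{st}(X,Y)/\pi_s(X)$.

\subsection{Markov property}

\begin{prop}\label{markov}
The process $\Xi$ is Markov. For every sufficiently fine grid $0=t_0<\dots<t_m=T$ there are Slater determinants $\phi_j,\psi_j$ and matrices $G_j$ such that
\begin{equation}\label{step}
\pi_{t_j}=\phi_j\psi_j,\qquad P_{t_jt_{j+1}}(X,Y)=\wg G_j(X,Y)\,\frac{\psi_{j+1}(Y)}{\psi_j(X)}.
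\end{equation}
\end{prop}
\begin{proof}
Choose $\delta<T/2$ so that, for $|s-t|\le2\delta$, the matrix $\pi_{st}$ is strictly diagonally dominant and $\eta_s(x),\eta_t(x)$ are correlated for every $x$. Let the grid have mesh at most $\delta$. Fix a set $S_3$ of three points of $S'$, an $(N-1)$-set $Z$ disjoint from it, and $X_*=Z+x_*$ with $x_*\in S_3$.

\emph{Step 1: types.} Let $\cT$ be a finite set containing the grid, and let $K$ be a kernel on $F\sqcup(\cT\times S')$. Put $B_t=F\sqcup(\{t\}\times S')$, which is a copy of $S$. Apply Lemma \ref{split} with $B=B_{t_j}$.

For $u\ne t_j$, the set $\{u\}\times S'$ lies in a single class. Otherwise, given $\Xi(t_j)=X_*$, the numbers of particles in its two parts would be independent with a constant sum. They would be constant, contrary to (\ref{pos}). According to its class, we say that $u$ has type r or c relative to $t_j$.

If $u,u'$ have different types, conditional independence gives
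\[
\P(\Xi(u)=\Xi(u')\mid\Xi(t_j)=X_*)\le\max_Y\P(\Xi(u)=Y\mid\Xi(t_j)=X_*).
\]
By (\ref{pos}) and continuity, the right side is bounded away from $1$ for $u\le t_{j-1}$ and for $u\ge t_{j+1}$. The left side tends to $1$ uniformly as $|u-u'|\to0$. So if $\cT$ is chosen fine enough, then for every $j$ all $t_i$ with $i>j$ have one type $\sigma_j^+$ relative to $t_j$, and all $t_i$ with $i<j$ have one type $\sigma_j^-$.

\emph{Step 2: $\sigma_i^+\ne\sigma_j^-$ for $j-i\in\{1,2\}$.} Put $s=t_i$, $t=t_j$, and restrict $K$ to $B_s\cup B_t$. Suppose that both types are r; the other case follows by transposition. By Lemma \ref{split}(b), the columns indexed by $B_s$ span an $N$-dimensional space, and so do those indexed by $B_t$. Denote copies in $B_s$ and $B_t$ by subscripts, and put $A=Z_s\cup Z_t$. For $x,y\in S_3$,
\[
\pi_{st}(Z+x,Z+y)=\det K[A+x_s+y_t,\,A+x_s+y_t].
\]
The columns $Z_s$ are independent, since $\pi_s(X_*)>0$. Modulo these columns, the column $x_s$ is a multiple $\lambda_xv$ of a fixed vector $v$. Likewise the column $y_t$ is $\lambda'_yv'$ modulo the columns $Z_t$. The determinant is therefore $\lambda_x\lambda_y'$ times a determinant with the fixed columns $A,v,v'$, the fixed rows $A$, and two variable rows $x_s,y_t$. As a function of two rows, a determinant is a bilinear form of rank at most two. Hence a principal $3\times3$ submatrix of $\pi_{st}$ is singular. This contradicts diagonal dominance.

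For $0<j<m$, both $\sigma^+_{j-1}$ and $\sigma_j^+$ differ from $\sigma_{j+1}^-$. Thus $\sigma_j^+=\sigma_{j-1}^+\ne\sigma_j^-$. By Lemma \ref{split}(a), the process is Markov along the grid. Every finite set of times lies in such a grid, so $\Xi$ is Markov. Transposing $K$ if necessary, we may assume that all $\sigma_j^+$ are r and all $\sigma_j^-$ are c.

\emph{Step 3: transition matrices.} Write $K[B_t,B_t]=U_tV_t$, with $U_t$ of size $n\times N$ and $V_t$ of size $N\times n$. Let $\psi_j$ and $\phi_j$ be the maximal minors of $U_{t_j}$ and $V_{t_j}$. Then $\pi_{t_j}=\phi_j\psi_j$. Put $s=t_j$, $t=t_{j+1}$. By Lemma \ref{split}(b), $K[B_t,B_s]=U_tQV_s$ for an $N\times N$ matrix $Q$. With $K'=K[B_s,B_t]-\1_F$,
\[
\pi_{st}(X,Y)=\det\begin{pmatrix}K[X_s,X_s]&K'[X,Y]\\K[Y_t,X_s]&K[Y_t,Y_t]\end{pmatrix}
=\phi_j(X)\,\psi_{j+1}(Y)\det\begin{pmatrix}U_s[X,\cdot\,]&K'[X,Y]\\Q&V_t[\,\cdot,Y]\end{pmatrix}.
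\]
The term $\1_F$ accounts for points listed twice: subtracting the two columns of such a point and expanding removes the repetition. If $Q$ is invertible, the last determinant is $(-1)^N\det Q\cdot\wg(K'-U_sQ^{-1}V_t)(X,Y)$, which has the form $\wg G(X,Y)$. In general it is a limit of such matrices, and it is invertible because $\pi_{st}$ is. Lemma \ref{compound}(a) gives (\ref{step}).
\end{proof}

\subsection{Jump rates}

\begin{prop}\label{core}
Almost surely only one particle jumps at a time. The pairs of sites between which a jump has positive probability form a path or a cycle through all of $S'$. Number $S'$ along it, and place $F$ before $S'$. Then the law of $\Xi$ is (\ref{law}), where the $b_{xy}$ are finite nonnegative nonatomic measures, vanishing except on these pairs, and $\phi,\psi$ are Slater determinants without zeros. If $F=\emptyset$, they can be taken positive.
\end{prop}
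\begin{proof}
\emph{Step 1: time change.} We use the intrinsic time of Goodman \cite{Goo70}. For a stochastic matrix $P$ near $I$, the number $-\log\det P$ is comparable to ${\rm tr}(I-P)$, hence to $\|P-I\|$. By the Markov property and (\ref{pos}), $-\log\det P_{0t}$ is finite, continuous and strictly increasing. Taking it as the time, which affects neither the hypotheses nor the conclusion, we may assume $\|P_{st}-I\|\le C(t-s)$. Then $\Xi$ is the Markov chain with the bounded measurable rate matrix $q_t=P_{0t}^{-1}\partial_tP_{0t}$, and
\[
P_{st}=I+\int_s^tq_u\,du+O((t-s)^2).
\]
Put $\kappa_t(X)=\exp\int_0^tq_u(X,X)\,du$.

\emph{Step 2: the rates.} Apply Proposition \ref{markov} to the uniform grid of step $\eps=T/m$. By Lemma \ref{gauge}, after absorbing diagonal matrices into the $G_j$, we may assume $1/C\le|\psi_j|\le C$ uniformly in $j$ and $m$. Lemma \ref{compound}(b) gives $G_j=(I+A_j)D_j$ with $\|A_j\|=O(\eps)$. Put
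\[
\hat D_j=D_0\cdots D_{j-1},\qquad\hat\psi_j=(\wg\hat D_j)\psi_j,\qquad\hat A_j=\hat D_jA_j\hat D_j^{-1}.
\]
Then (\ref{step}) becomes
\begin{equation}\label{step2}
P_{t_jt_{j+1}}(X,Y)=\wg(I+\hat A_j)(X,Y)\,\hat\psi_{j+1}(Y)/\hat\psi_j(X).
\end{equation}
Principal minors are unchanged by diagonal conjugation. So by (\ref{expand}), the case $X=Y$ gives $\hat\psi_{j+1}/\hat\psi_j=(1+O(\eps^2))\,\kappa_{t_{j+1}}/\kappa_{t_j}$, and therefore
\[
\hat\psi_j=(1+O(\eps))\,\kappa_{t_j}\psi_0 .
\]
It follows from Lemma \ref{compound}(a) that $\hat D_j^{\pm1}$ is bounded. Hence $\|\hat A_j\|=O(\eps)$.

Let $m\to\infty$ along a subsequence on which $\psi_0$ converges to some $h_0$, and the step function with values $\hat A_j/\eps$ converges weakly-$*$ in $L^\infty$ to some $a_t$. The functions $h_t=\kappa_th_0$ and $\phi=\pi_0/h_0$ are Slater determinants without zeros. The off-diagonal entries of (\ref{step2}), together with (\ref{expand}), give for a.e.\ $t$
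\begin{equation}\label{rates}
q_t(Z+x,Z+y)=a_t(x,y)\,\frac{h_t(Z,y)}{h_t(Z,x)},\qquad q_t(X,Y)=0\ \text{ if }|X\setminus Y|\ge2 .
\end{equation}

\emph{Step 3: the geometry.} Call $\{x,y\}$ \emph{used} if $a_t(x,y)$ or $a_t(y,x)$ is not a.e.\ zero. By (\ref{rates}), these are exactly the pairs between which jumps occur. They lie in $S'$, and by (\ref{pos}) they form a connected graph on $S'$. Rates are nonnegative and $\kappa_t>0$. Hence, for a used pair, the argument of $h_0(Z,y)/h_0(Z,x)$ does not depend on $Z$.

Suppose that $\{o,x\}$, $\{o,y\}$, $\{o,z\}$ are three used pairs. Take an $(N-2)$-set $W$ avoiding these four sites, and write $[uv]=h_0(W,u,v)/|h_0(W,u,v)|$. There are constants $\theta_x,\theta_y,\theta_z$ such that $[uv]=\theta_v[uo]$ for distinct $u,v\in\{x,y,z\}$. Since $[uv]=-[vu]$, any two of the nonzero numbers
\[
[xo]/\theta_x,\qquad[yo]/\theta_y,\qquad[zo]/\theta_z
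\]
are opposite. This is impossible. So the graph is a path or a cycle.

\emph{Step 4: the law.} Number $S'$ along this graph. Multiply $h_t(X)$ by a product over $x\in X$ of constants of modulus one, changing $a_t$ and $\phi$ accordingly, so that $h_0(Z,x+1)/h_0(Z,x)>0$ for all consecutive sites of $S'$. The argument of $h_t(X)$ then depends only on $X\cap F$. By (\ref{rates}), the rate of a jump $x\to y$ leading from $X$ to $Y$ is $|a_t(x,y)|\,h_t(Y)/h_t(X)$. The probability of remaining at $X$ during $[s,t]$ is $h_t(X)/h_s(X)$. The product of these factors along a path telescopes to (\ref{law}), with $b_{xy}(dt)=|a_t(x,y)|\,dt$ and $\psi=h_T$. If $F=\emptyset$, the argument of $h_t$ is constant and can be removed.
\end{proof}

\subsection{Classification}

\begin{theorem}\label{thmA}
Let $|S|=n$ and $2\le N\le n-2$. Let $\Xi(t)$, $0\le t\le T$, be a regular process of $N$-subsets of $S$ with $\P(\Xi(s)=X,\Xi(t)=Y)>0$ for all $s<t$ and all $X,Y$. Then $\Xi$ is determinantal if and only if, for some numbering of $S$, its law is (\ref{law}), where $\phi,\psi$ are positive Slater determinants and the $b_{xy}$ are finite nonnegative nonatomic measures vanishing unless $y\equiv x\pm1\pmod n$. In this case $\Xi$ is Markov, and with $g_{st}$ as in Section 2.3,
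\[
P_{st}(X,Y)=\det g_{st}[X,Y]\,\frac{h_t(Y)}{h_s(X)},\qquad h_t=(\wg g_{tT})\psi .
\]
\end{theorem}
\begin{proof}
Necessity is Proposition \ref{core} with $F=\emptyset$. Conversely, by the Karlin--McGregor formula, (\ref{law}) has the stated transition probabilities, and its finite-dimensional laws are of Eynard--Mehta form.
\end{proof}

\begin{cor}
Let $2\le N\le n-2$, and let $q$ be the rate matrix of an irreducible time-homogeneous Markov chain on the $N$-subsets of $S$. Suppose that the chain is determinantal for one initial law. Then, for some numbering of $S$, its only transitions are
\[
q(Z+x,Z+y)=a_{xy}\frac{h(Z+y)}{h(Z+x)},\quad y\equiv x\pm1\ ({\rm mod}\ n),\qquad\text{and}\quad q(X,X)=\sum_{x\in X}v(x),
\]
where $a_{xy}\ge0$, $v:S\to\R$, and $h$ is a positive Slater determinant. Conversely, such a chain is determinantal from every deterministic initial configuration.
\end{cor}
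\begin{proof}
Apply the proof of Proposition \ref{core} to $\Xi(1+t)$, $0\le t\le1$; no time change is needed. Here $h_t(X)=h_0(X)e^{tq(X,X)}$. For $X=Z+x$ and $Y=Z+y$ we get
\[
|a_t(x,y)|=q(X,Y)\,\frac{h_0(X)}{h_0(Y)}\,e^{t(q(X,X)-q(Y,Y))}\quad\text{for a.e.\ }t .
\]
If this function is nonzero, its coefficient and its exponent are independent of $Z$. The coefficient gives the rates, with $h=h_0$. The exponents for the used pairs $\{x,x+1\}$ show that $q(X,X)$ is a sum over $x\in X$. The converse follows from the Karlin--McGregor formula with potential $v$ and the Eynard--Mehta theorem, since the indicator of a configuration is a Slater determinant.
\end{proof}

\begin{remark}
The range of $N$ cannot be enlarged. For $N=1$ every Markov chain is determinantal (compare \cite{Bor08}), and the same holds for $N=n-1$ by Lemma \ref{stable}.
\end{remark}

\section{Infinite particle systems}

\subsection{Exclusion processes on graphs}

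Let $S$ be the vertex set of a connected, locally finite graph. An \emph{exclusion process} is a regular process such that a.s., whenever the configuration changes, the change consists of one particle moving along an edge to an empty site. Nothing is assumed about the mechanism of the jumps.

For a finite set $\Lambda$, let $\partial\Lambda$ be the set of its outer neighbors. For a compact time interval $J$, let $\cE_{\Lambda,J}$ be the event that $\partial\Lambda$ is empty throughout $J$. On this event the number of particles in $\Lambda$ is constant during $J$.

\begin{defi}
A \emph{local history} consists of a finite connected set $\Lambda$, times $t_0<\dots<t_m$, and subsets $X_0,\dots,X_m$ of $\Lambda$, each equal to the preceding one or obtained from it by one jump along an edge. It \emph{occurs} if $\cE_{\Lambda,[t_0,t_m]}$ holds, $\Xi(t_k)\cap\Lambda=X_k$ for all $k$, and there is at most one jump in $\Lambda$ during each $(t_{k-1},t_k]$. The process is \emph{nondegenerate} if every local history occurs with positive probability.
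\end{defi}

The event $\cE_{\Lambda,J}$ is a decreasing limit of events which prescribe finitely many occupation variables. So by Lemma \ref{stable}, a determinantal process remains determinantal when conditioned on it.

\begin{theorem}\label{thmB}
Suppose that a graph carries a determinantal exclusion process in which every local history with $|X_0|=2$ has positive probability. Then every vertex has degree at most two. In particular, there is no such process on $\Z^d$ for $d\ge2$.
\end{theorem}
\begin{proof}
Suppose that $o$ has three neighbors $x,y,z$, and put $\Lambda=\{o,x,y,z\}$. Take $t_0<t_1<t_2$, and condition on $\cE_{\Lambda,[t_0,t_2]}$ and on $\Xi(t_0)\cap\Lambda=\{x,y\}$. Then $\Xi(t)\cap\Lambda$, $t_1\le t\le t_2$, is a regular determinantal process with $N=2$ and $n=4$. By hypothesis its two-time probabilities are positive, and jumps occur on all three edges at $o$. This contradicts Theorem \ref{thmA}.
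\end{proof}

\begin{remark}
Only histories in one set of four sites were used. Some such hypothesis is needed, as independent copies of (\ref{sine}) on the horizontal lines of $\Z^2$ show.
\end{remark}

\subsection{Local structure of equilibrium processes}

\begin{defi}
A process $\Xi(t)\subset\Z^d$, $t\in\R$, is a \emph{homogeneous equilibrium} if its finite-dimensional laws are invariant under time shifts, time reversal and spatial shifts $\tau_x$, and $\P(A\cap\tau_xA')\to\P(A)\P(A')$ as $|x|\to\infty$ for all events $A,A'$.
\end{defi}

In this subsection $\Xi$ is a nondegenerate determinantal exclusion process on the nearest-neighbor graph $\Z$, and is a homogeneous equilibrium. For $\Lambda=\{l+1,\dots,r-1\}$, the event $\cE_{\Lambda,J}$ is the intersection of the shifts by $l$ and $r$ of one event of positive probability. Hence, for every event $A$,
\begin{equation}\label{mix}
\lim_{r\to\infty}\lim_{l\to-\infty}\P(A\mid\cE_{\Lambda,J})=\P(A).
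\end{equation}

Given $a>0$ and $f\in\R$, define the symmetric matrix
\[
H(x,y)=a\,\1(|x-y|=1)+fx\,\1(x=y),\qquad H_\Lambda=H[\Lambda,\Lambda].
\]
For a path in $\Lambda$, let $\Sigma_u$ be the sum of the positions of its particles at time $u$. Give a path with $m$ jumps the weight ${\sf w}=a^m\exp(f\int\Sigma_u\,du)\,dt_1\cdots dt_m$. By the Karlin--McGregor formula, the paths of duration $u$ from $X$ to $Y$ have total weight $\det e^{uH_\Lambda}[X,Y]$.

\begin{lemma}\label{box}
There are $a>0$ and $f\in\R$ with the following property. For every interval $\Lambda$ with $|\Lambda|\ge3$ and every $J$, the path in $\Lambda$ during $J$ has, under $\P(\,\cdot\mid\cE_{\Lambda,J})$, the law $c\det M[X_0,X_m]\,{\sf w}$. Here $c>0$ and the real symmetric positive definite matrix $M$ depend on $\Lambda$ and $J$.
\end{lemma}
\begin{proof}
\emph{Step 1: product form.} Let $J=[s,t]$ and $s<s'<t$. Condition on $\cE_{\Lambda,J}$ and put $W=\Xi(s)\cap\Lambda$. On two copies of $\Lambda$, the first of them frozen, consider
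\[
(\Lambda\setminus W)\sqcup(\Xi(u)\cap\Lambda),\qquad s'\le u\le t .
\]
This process has exactly $|\Lambda|$ particles. By Lemma \ref{stable} and nondegeneracy, Proposition \ref{core} applies to it. In a Slater determinant without zeros on the doubled set, we may normalize the block of frozen rows to be the identity. Its value at $(\Lambda\setminus W)\sqcup X$ is then a constant times $\pm\det M[W,X]$ for some matrix $M$, with a sign determined by $W$. The signs from $\phi$ and $\psi$ cancel. So the joint law of $W$ and the path on $[s',t]$ is
\begin{equation}\label{prod}
c\,\det G[W,X_0]\ \prod_kb_{x_ky_k}(dt_k)\ \det M[W,X_m].
\end{equation}
So far $c,G,M,b$ may depend on $\Lambda,J,s'$.

\emph{Step 2: conditional independence.} Let $\Lambda_0$ be a finite interval and $J_0$ a time interval. Let $D$ be the event that $\cE_{\Lambda_0,J_0}$ holds and that the configurations in $\Lambda_0$ at the two ends of $J_0$ take prescribed values. Let $A$ depend on the process in $J_0\times\Lambda_0$, and let $A'$ depend on a bounded region outside it. If $(s',t)\times\Lambda$ contains all these regions, the product form (\ref{prod}) gives
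\[
\P'(A\cap A'\cap D)\,\P'(D)=\P'(A\cap D)\,\P'(A'\cap D)\qquad\text{for }\P'=\P(\,\cdot\mid\cE_{\Lambda,J}).
\]
By (\ref{mix}), the same identity holds for $\P$.

\emph{Step 3: the weights.} Take $\Lambda_0=\{x,x+1\}$, containing one particle, and work on $\cE_{\Lambda_0,J_0}$. Consider the probability that the particle makes exactly two jumps, one to the right in $du$ and one to the left in $du'$. Divide it by the probability that the particle rests throughout $J_0$ at the same starting point. This defines a measure $\gamma_x(du,du')$ on $J_0\times J_0$.

By Step 2, the ratio is unchanged by further conditioning on any $\cE_{\Lambda,J}$ with $\Lambda\supset\Lambda_0$ and $J\supset J_0$. Hence
\[
\gamma_x=b_{x,x+1}\otimes b_{x+1,x}\quad\text{on }J_0\times J_0
\]
for every instance of (\ref{prod}) with $\Lambda_0\subset\Lambda$ and $J_0\subset[s',t]$. The measures for different $J_0$ are thus restrictions of one product measure $\beta^+\otimes\beta^-$ on $\R^2$. Its factors are nonatomic and charge every interval. It is independent of $x$ and invariant under simultaneous time shifts. So a time shift multiplies $\beta^+$ by a continuous positive character and $\beta^-$ by the inverse character. We may therefore take $\beta^\pm(du)=ae^{\mp fu}du$.

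It follows that in (\ref{prod}) we have $b_{x,x+1}=\lambda_x\beta^+$ and $b_{x+1,x}=\lambda_x^{-1}\beta^-$ with constants $\lambda_x>0$. Along a path, the exponentials multiply to $\exp(-f\int u\,d\Sigma_u)$. Integration by parts shows that $\prod_kb_{x_ky_k}(dt_k)$ equals ${\sf w}$ times products of one-site factors over $X_0$ and $X_m$. We absorb these into $G$ and $M$.

\emph{Step 4: the boundary factor.} Given $W$ and the configurations at $s'$ and $t$, the path on $[s',t]$ has law proportional to ${\sf w}$. Letting $s'\downarrow s$, we find that the path on $J$ has the law $\mu(X_0,X_m)\,{\sf w}$ for a positive function $\mu$. Comparison with (\ref{prod}) for one fixed $s'$ gives
\[
\det e^{(s'-s)H_\Lambda}[W,X]\ \mu(W,Y)=c\,\det G[W,X]\,\det M[W,Y].
\]
So there is a function $\theta$ with $\mu(W,Y)=c\,\theta(W)\det M[W,Y]$ and $\det G[W,X]=\theta(W)\det e^{(s'-s)H_\Lambda}[W,X]$. The case $|W|=1$ shows that $Ge^{-(s'-s)H_\Lambda}$ is diagonal. Then $\theta(W)$ is its principal minor on $W$, and can be absorbed into $M$.

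By reversibility, $\mu$ is symmetric. Now $c=\mu(\emptyset,\emptyset)>0$, the case $|W|=1$ shows that $M$ is real symmetric, and all principal minors of $M$ are positive.
\end{proof}

Expansion in the off-diagonal part of $H$ gives, for real $u$,
\[
|e^{uH_\Lambda}(x,y)|\le\sum_{m\ge|x-y|}\frac{(2a|u|)^m}{m!}\,e^{|fu|(|x|+m)} .
\]
The same expansion shows that $e^{uH_\Lambda}\delta_x$ converges in $\ell^2(\Z)$ as $\Lambda\uparrow\Z$, locally uniformly in $u$. We call the limit $e_{u,x}$. It satisfies $\partial_ue_{u,x}=\sum_zH(x,z)e_{u,z}$.

\begin{lemma}\label{kernel}
There is a real symmetric operator $k$ on $\ell^2(\Z)$, $0\le k\le I$, such that $\Xi$ has the correlation kernel
\begin{equation}\label{ker}
\K(s,x;t,y)=\bigl\langle e_{s,x},\,(k-\1(s>t))\,e_{-t,y}\bigr\rangle .
\end{equation}
Moreover, $\K(u,x;u,x+1)$ is a positive constant, independent of $u$ and $x$.
\end{lemma}
\begin{proof}
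Apply Lemma \ref{box} with $J=[-T,T]$. Put $L=e^{TH_\Lambda}Me^{TH_\Lambda}$ and $k_\Lambda=(I+L)^{-1}L$. This matrix is real symmetric and lies between $0$ and $I$. Take times $u_1<\dots<u_p$ in $J$ and diagonal matrices $\chi_i$, and put $\tilde\chi_i=e^{u_iH_\Lambda}\chi_ie^{-u_iH_\Lambda}$. By the Cauchy--Binet formula,
\begin{equation}\label{gen}
\E\Bigl[\prod_i\prod_{x\in\Xi(u_i)\cap\Lambda}(1+\chi_i(x))\Bigm|\cE_{\Lambda,J}\Bigr]=\det\bigl(I+k_\Lambda\{(I+\tilde\chi_1)\cdots(I+\tilde\chi_p)-I\}\bigr).
\end{equation}
Let $\tilde\chi=\bigoplus_i\tilde\chi_i$, and let $\Theta$ have blocks $\1(i<j)I$. The expression in braces is the sum of all blocks of $\tilde\chi(I-\Theta\tilde\chi)^{-1}$, and $\det(I-\Theta\tilde\chi)=1$. So (\ref{gen}) equals the determinant of the block matrix $\delta_{ij}I+(k_\Lambda-\1(i<j))\tilde\chi_j$. After conjugation and transposition, this says that the conditioned process has the kernel $e^{sH_\Lambda}(k_\Lambda-\1(s>t))e^{-tH_\Lambda}$.

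By (\ref{mix}) we can let $T\to\infty$ and $\Lambda\uparrow\Z$ so that the conditioned laws converge to $\P$ on all cylinder events with rational times. Along a subsequence $k_\Lambda$, extended by zero, converges weakly to some $k$. This gives (\ref{ker}) at rational times, and at all times by continuity.

Define the intensity of jumps $x\to x+1$ at time $u$ as
\[
\lim_{\eps\downarrow0}\eps^{-1}\,\P\bigl(\eta_u(x)=\eta_{u+\eps}(x+1)=1,\ \eta_u(x+1)=\eta_{u+\eps}(x)=0\bigr).
\]
For the conditioned process it is obtained by inserting one jump into the weight ${\sf w}$. That is, it is the linear term of the right side of (\ref{gen}) with $p=1$, $u_1=u$, and $\chi_1$ equal to $a$ times the matrix unit at $(x,x+1)$. Its value is $a\,(e^{uH_\Lambda}k_\Lambda e^{-uH_\Lambda})(x,x+1)$. The probability above is a polynomial in entries of the kernel, and these converge together with their time derivatives. Hence the intensity under $\P$ is $a\,\K(u,x;u,x+1)$. It is independent of $u$ and $x$ by invariance. If it vanished, Fatou's lemma would show that there are no such jumps, contrary to nondegeneracy.
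\end{proof}

\subsection{Characterization of the sine process}

\begin{theorem}\label{thmC}
Let $\Z^d$ be given a connected, locally finite, translation invariant graph structure. Let $\Xi$ be a nondegenerate determinantal exclusion process on it which is a homogeneous equilibrium. Then $d=1$, the edges join nearest neighbors, and $\Xi$ has the correlation kernel $\bK_\rho(c(t-s),y-x)$ for some $0<\rho<1$ and $c>0$. Conversely, each of these kernels defines a process with all the stated properties.
\end{theorem}
\begin{proof}
By Theorem \ref{thmB}, the neighbors of $0$ are $\pm v$ for a single vector $v$, which generates $\Z^d$. So $d=1$, $v=\pm1$, and Lemma \ref{kernel} applies.

Put $d_j(u,x)=\K(u,x;u,x+j)$. We know that $d_0=:\rho\in(0,1)$ and $d_1>0$ are constants. Differentiation of (\ref{ker}) gives, with $u$ suppressed,
\begin{equation}\label{hier}
\partial_ud_j(x)=a\{d_{j-1}(x+1)-d_{j-1}(x)+d_{j+1}(x-1)-d_{j+1}(x)\}-fj\,d_j(x).
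\end{equation}
For $j=1$ this reads $d_2(x-1)-d_2(x)=fd_1/a$. Since $|d_2(0,x)|\le1$, we get $f=0$. Now $H$ is a bounded operator, so each $d_j(u,\cdot)$ is bounded. Suppose that $d_{j-1}$ and $d_j$ are independent of $x$ for all $u$. By (\ref{hier}), $d_{j+1}$ is then affine in $x$, hence independent of $x$. By induction, $k$ commutes with translations.

Thus $k$ is the Fourier multiplier of a function $\hat k:[-\pi,\pi]\to[0,1]$, and $H$ is that of $2a\cos p$. For $u>0$,
\[
{\rm Cov}(\eta_0(0),\eta_u(0))=\iint\frac{dp\,dp'}{(2\pi)^2}\,\hat k(p)\,(1-\hat k(p'))\,e^{2au(\cos p'-\cos p)}.
\]
The left side is bounded and the integrand is nonnegative. Letting $u\to\infty$, we see that $\hat k(p)(1-\hat k(p'))=0$ for a.e.\ pair with $|p'|<|p|$. Hence $\hat k(p)=\1(|p|<\pi\rho)$ a.e., and (\ref{ker}) is the asserted kernel with $c=2a$.

For the converse we may take $c=1$. Consider $N$ particles on the cycle $\Z/n\Z$, where $N$ is odd and $N/n\to\rho$. Let $\cH$ be the symmetric matrix on $N$-subsets with entry $1/2$ for each nearest-neighbor jump. Its normalized Perron vector is $\psi(X)\propto\prod_{i<j}\sin(\pi(x_j-x_i)/n)$, the Slater determinant of the Fourier modes $|p|<\pi N/n$. Let $\lambda$ be its eigenvalue. The laws
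\begin{equation}\label{ring}
e^{-\lambda T}\psi(X_0)\,\psi(X_m)\,2^{-m}\,dt_1\cdots dt_m
\end{equation}
on time intervals of length $T$ define a stationary, reversible, rotation invariant process. By the Eynard--Mehta theorem, its kernel is the Riemann sum for (\ref{sine}) over $p\in(2\pi/n)\Z$.

The joint intensity of $m$ specified jumps at times $t_1<\dots<t_m$ is
\[
2^{-m}\langle\psi,V_1e^{(t_2-t_1)(\cH-\lambda)}V_2\cdots V_m\psi\rangle\le2^{-m},
\]
where the $V_i$ are partial permutation matrices. So the point processes of jumps are tight as $n\to\infty$, and any limit has neither fixed nor simultaneous jump times. We obtain an exclusion process with kernel (\ref{sine}), and the probabilities of local histories converge. The process inherits the invariances. It is spatially mixing because $\bK_\rho(t,x)\to0$ as $|x|\to\infty$.

It remains to bound the probability of a local history from below, uniformly in large $n$. By appending its reversal we may assume $X_m=X_0$. Let $\cA$ be the set of configurations which meet $\Lambda\cup\partial\Lambda$ in $X_0$. By (\ref{ring}), the probability is a positive constant, independent of $n$, times the probability of staying in $\cA$ for the time $T=t_m-t_0$. Put $\psi_\cA=\1_\cA\psi$ and $p_n=\|\psi_\cA\|^2$. Then $\lim p_n>0$, since finite sections of the sine kernel have their spectrum in $(0,1)$. The number $\langle\psi_\cA,(\lambda-\cH)\psi_\cA\rangle$ is the intensity of exits from $\cA$, which is at most a constant $C_\Lambda$. By Jensen's inequality, the probability of staying is
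\[
\langle\psi_\cA,e^{T\1_\cA(\cH-\lambda)\1_\cA}\psi_\cA\rangle\ge p_ne^{-C_\Lambda T/p_n}.
\]
Hence the limit is nondegenerate.
\end{proof}

\begin{remark}
Without reversibility, Theorem \ref{thmB} still forces $d=1$ and nearest-neighbor jumps. We have not classified the nonreversible stationary processes on $\Z$.
\end{remark}

\section{Determinantal processes without a conservation law}

Fix $0<\rho<1$ and a real function $\zeta\in C_c^\infty(\R)$ with $\int\zeta'^2=1$. Put $g(t)=\int\zeta'(r)\zeta'(r+t)\,dr$ and
\[
k_0(s,t)=\begin{cases}\rho\,e^{-\rho(t-s)},&s\le t,\\-(1-\rho)\,e^{-(1-\rho)(s-t)},&s>t.\end{cases}
\]
Let $p_t$ be the transition matrix of the chain on $\{0,1\}$ with birth rate $\rho$ and death rate $1-\rho$. Then $k_0$ is conjugate to $\rho-\1(s>t)p_{s-t}(1,1)$. So it is a correlation kernel for the stationary version of this chain.

\begin{lemma}\label{res}
There is $C=C(\rho,\zeta)$ with the following property. Let $T$ be a positive integer, let $\eps=2^{-m}$ be sufficiently small depending on $T$, and let $\cT=\eps\Z\cap[-T,T]$. Define $\Phi:L^2(\R)\to\R^\cT$ by $\Phi f=(\zeta'*f)|_\cT$. Then for every $O\subset\cT$,
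\[
\|\Phi^*(k_0[\cT,\cT]-\1_O)^{-1}\Phi\|\le C .
\]
\end{lemma}
\begin{proof}
The inverse exists by (\ref{atom}). Let $f,\tilde f$ be real with norm one, and put $G=\zeta*f$, $\tilde G=\zeta*\tilde f$. Each derivative of $G$ and $\tilde G$ is $O(1)$ in $L^2$ and in $L^\infty$. Here and below, constants are independent of $T$ unless marked. Let $\nu$ solve $(k_0-\1_O)\nu=G'$ on $\cT$. We must bound $\sum_t\nu_t\tilde G'(t)$.

Put $\kappa=\rho(1-\rho)$ and $\cD=-\partial^2+(2\rho-1)\partial+\kappa$. The function $\omega(t)=\min(e^{\rho t},e^{-(1-\rho)t})$ satisfies $\cD\omega=\delta_0$, and its left derivative at $s-t$ is $k_0(s,t)$. Define
\[
w=\sum_{t\in\cT}\nu_t\,\omega(\cdot-t),\qquad z=G-w,\qquad\varphi=\cD G,\qquad\tilde\varphi=\cD^*\tilde G .
\]
Then
\begin{equation}\label{form}
\sum_t\nu_t\tilde G'(t)=-\int w'\tilde\varphi .
\end{equation}
The function $z$ is continuous, and $\cD z=\varphi$ off $\cT$. The equation for $\nu$ says that $z'(t+)=0$ for $t\in O$, and $z'(t-)=0$ for $t\in\cT\setminus O$.

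Label $-\infty$ and the points of $O$ by $0$. Label $+\infty$ and the other points of $\cT$ by $1$. The set $\cT$ cuts $\R$ into cells. Call a cell \emph{anchored} if its ends have labels $(0,1)$, and \emph{free} if they have labels $(1,0)$. Removing the free cells leaves blocks, each of which contains exactly one anchored cell. Let $M=1+\sup_{[-T,T]}|z|$. The equation $z''=(2\rho-1)z'+\kappa z-\varphi$ has the following consequences.
\begin{itemize}
\item On a bounded cell which is not free, $z'$ vanishes at one end. So $z'=O(\eps M)$ there.
\item On a bounded anchored cell, $z'$ vanishes at both ends. So $z''(a)=0$ at some point $a$, and $z(a)=\varphi(a)/\kappa+O(\eps M)$.
\item On each unbounded cell, $w$ is a multiple of $e^{\rho t}$ or of $e^{-(1-\rho)t}$. If the cell is anchored, then $w'=G'$ at its finite end, so $z=O(1)$ there.
\item On a free cell, $z''=O(M/\eps)$. So $z$ is within $O(\eps M)$ of its linear interpolation.
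\end{itemize}
Let $z_0$ be the continuous function on $[-T,T]$ which is linear on free cells and constant on blocks. On a block with a bounded anchored cell its value is $\varphi(a)/\kappa$. On a block with an unbounded anchored cell, it is the value of $z$ at the finite end of that cell. Then $z_0=O(1)$ and $z-z_0=O(T\eps M)$. For small $\eps$ it follows that $M=O(1)$.

Hence $w(\pm T)=O(1)$, and the unbounded cells contribute $O(1)$ to (\ref{form}). On $[-T,T]$ write $w'=G'-(z-z_0)'-z_0'$. The first term contributes $O(1)$. The second contributes $O_T(\eps)$, by integration by parts. Let $a_1<a_2<\cdots$ be the points $a$ of the bounded anchored cells, and put $I_j=[a_j,a_{j+1}]$. Apart from at most two terms of size $O(1)$, the third contribution is bounded by
\[
\kappa^{-1}\sum_j|\varphi(a_{j+1})-\varphi(a_j)|\,\sup_{I_j}|\tilde\varphi| .
\]
With $\ell_j=\min(|I_j|,1)$, the two factors are $O(\ell_j^{1/2}\|\varphi\|_{H^1(I_j)})$ and $O(\ell_j^{-1/2}\|\tilde\varphi\|_{H^1(I_j)})$. By the Cauchy--Schwarz inequality the sum is $O(\|\varphi\|_{H^1}\|\tilde\varphi\|_{H^1})=O(1)$.
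\end{proof}

\begin{theorem}\label{thmD}
For each $0<\rho<1$ there is $c(\rho)>0$ with the following property. Let $S$ be countable, and let $K$ be a real symmetric operator on $\ell^2(S)$ with $\|K-\rho I\|\le c(\rho)$. Then
\[
\K(s,x;t,y)=k_0(s,t)\,\delta_{xy}+g(t-s)\,(K-\rho I)(x,y)
\]
is the correlation kernel of a regular process which is stationary, reversible and mixing in time. Its one-time law is the DPP with kernel $K$. If $S=\Z^d$ and $K$ is translation invariant, the process is a homogeneous equilibrium.
\end{theorem}
\begin{proof}
Take $c(\rho)<\min(1/C,\rho,1-\rho)$. We first show that the right side of (\ref{atom}) is positive on $\cT\times\Lambda$, where $\Lambda\subset S$ is finite and $\cT$ is as in Lemma \ref{res}. Let $O_x$ be the set of times at which $x$ is required to be empty. Put
\[
R_x=k_0[\cT,\cT]-\1_{O_x},\qquad R=\bigoplus_{x\in\Lambda}R_x,\qquad B=(K-\rho I)[\Lambda,\Lambda].
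\]
The matrix $g(t-s)$ on $\cT$ is $\Phi\Phi^*$. So the quantity in question is a positive probability for independent two-state chains, multiplied by $\det(I+R^{-1}(\Phi\Phi^*\otimes B))$. The real matrix $R^{-1}(\Phi\Phi^*\otimes B)$ has the same nonzero eigenvalues as $(\bigoplus_x\Phi^*R_x^{-1}\Phi)(I\otimes B)$, whose norm is less than one. Hence the determinant is positive.

The numbers (\ref{atom}) are consistent under restriction and sum to one. They are therefore nonnegative for all finite sets of dyadic times, and by continuity for all times. Kolmogorov's theorem gives a process with kernel $\K$. Since $g(0)=1$, the equal-time kernel is $K$.

The two-point function gives $\P(\eta_s(x)\ne\eta_t(x))=O(|t-s|)$. So the expected number of changes at $x$ along any grid in an interval is at most a constant times its length. This yields a regular modification. The kernel depends on the times only through $t-s$, and time reversal replaces it by its transpose. It tends to zero as $|t-s|\to\infty$ and, in the translation invariant case, as $|x-y|\to\infty$. Correlation functions of distant sets thus factorize in the limit, which proves mixing.
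\end{proof}

\end{document}
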